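# A short proof of an error bound for strongly monotone generalized mixed vector equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

An error bound turns the value of a gap function into an estimate of the distance to the solution set. Zhang, Chen, Xu and Dong (*Fixed Point Theory Appl.* 2015:169) proved such a bound for the generalized mixed vector equilibrium problem (GMVE), assuming strongly monotone operators, a solution common to all component problems, and a small regularization parameter. We derive their bound, with the same constant, from one chain of inequalities. The chain uses no convexity, needs only monotonicity of the bifunctions in place of a triangle inequality, and also gives uniqueness of the solution and the zero set of the gap function. In a separate result, we add convexity and continuity of the data and use Ky Fan's inequality to remove the common solution and the restriction on the parameter. This gives a sharp bound for solution sets that need not be singletons, as those authors requested.

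**Keywords:** error bound; regularized gap function; vector equilibrium problem; strong monotonicity

## 1 Introduction

The equilibrium problem of Blum and Oettli [1] asks for a point $x$ in a set $K$ with $f(x,y)\ge0$ for every $y\in K$. Minimization problems and variational inequalities both have this form. In the weak vector version, which includes the vector variational inequality of Giannessi [2], there are several bifunctions, and for each $y$ at least one of them must be nonnegative. The problem (GMVE) is the case in which each bifunction has the form

$$F_i(x,y)+\langle A_i(x),y-x\rangle+g_i(y)-g_i(x).$$

Error bounds for these problems are often expressed through the regularized gap function of Fukushima [3]. For strongly monotone variational inequalities they go back to Taji, Fukushima and Ibaraki [4] and to Wu, Florian and Marcotte [5]; see also [6]. Mastroeni [7] treated scalar equilibrium problems. Vector variational inequalities were studied by Charitha and Dutta [8], Charitha, Dutta and Lalitha [9], Sun and Chai [10] and Li [11], and mixed vector equilibrium problems by Khan and Chen [12]. For vector optimization, see [13–15].

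The closest work is that of Zhang, Chen, Xu and Dong [16], whose main result is the error bound [16, Theorem 3.2] for (GMVE). They give three separate arguments: one for the gap property, one for the bound, and one for uniqueness of the solution. Under the hypotheses of the bound, we obtain the bound, uniqueness and the zero set of the gap function from the single line (6) below. The simplification is one of economy and does not rest on a new principle. Testing the gap function at a solution is the classical device of [4, 7], and it is also used in [16]. Our proof keeps only this step and one monotonicity estimate, which holds for all components at once.

The short proof also shows that the common solution can be replaced by a solution depending on the point being tested. For convex, continuous and strongly monotone data such a solution always exists. This answers the closing question of [16].

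Section 2 sets out the problem and the hypotheses. Section 3 contains the gap property (Theorem 3.1), the short proof of the error bound (Theorem 3.2), and the extension (Theorem 3.3). The proof of Theorem 3.2 uses no other result.

## 2 Mathematical preliminaries

Let $K\subseteq\mathbb R^n$ be nonempty, closed and convex. For $i=1,\dots,m$, let $A_i:\mathbb R^n\to\mathbb R^n$, $g_i:\mathbb R^n\to\mathbb R$ and $F_i:\mathbb R^n\times\mathbb R^n\to\mathbb R$ be given. We assume throughout that $F_i(x,x)=0$ for $x\in K$. Put

$$f_i(x,y):=F_i(x,y)+\langle A_i(x),y-x\rangle+g_i(y)-g_i(x),\qquad f:=\max_{1\le i\le m}f_i .$$

Problem (GMVE) asks for $x\in K$ such that $(f_1(x,y),\dots,f_m(x,y))\notin-\operatorname{int}\mathbb R^m_+$ for all $y\in K$. A vector lies outside $-\operatorname{int}\mathbb R^m_+$ exactly when its largest coordinate is nonnegative. The solution set is therefore

$$S=\{x\in K: f(x,y)\ge0\ \text{ for all }y\in K\}. \tag{1}$$

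The $i$th component problem has solution set

$$S^i=\{x\in K: f_i(x,y)\ge0\ \text{ for all }y\in K\}\subseteq S .$$

Taking $F_i=0$ for all $i$ gives the generalized vector variational inequality (GVVI). Taking also $g_i=0$ gives the vector variational inequality (VVI). We write $d(x,S)=\inf_{z\in S}\|x-z\|$.

**Definition 2.1** A mapping $A$ is *strongly monotone* on $K$ with modulus $\kappa>0$ if $\langle A(x)-A(y),x-y\rangle\ge\kappa\|x-y\|^2$ for all $x,y\in K$.

**Definition 2.2** A function $\vartheta:K\to\mathbb R$ is a *gap function* for (GMVE) if it is nonnegative and its zero set is $S$.

Each result will specify which of the following conditions it uses.

- **(C)** For all $i$ and all $x\in K$, the functions $F_i(x,\cdot)$ and $g_i$ are convex on $\mathbb R^n$.
- **(M)** For all $i$, we have $F_i(x,y)+F_i(y,x)\le0$ on $K\times K$, and $A_i$ is strongly monotone on $K$ with modulus $\kappa_i>0$. We put $\kappa:=\min_i\kappa_i$.

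In [16], each $F_i$ is subject to three conditions:

- (A1) $F_i$ is convex in its second variable.
- (A2) $F_i(x,y)=0$ if and only if $x=y$.
- (A3) $F_i(x,y)+F_i(y,z)\le F_i(x,z)$ for $x,y,z\in K$.

Setting $z=x$ in (A3) and using (A2) gives the inequality for $F_i$ in (M). Thus the hypotheses of [16, Theorem 3.1] imply (C), and those of [16, Theorem 3.2] imply both (C) and (M).

## 3 Main results

Fix $\alpha>0$, constants $\gamma\ge2\beta>0$, and a function $\varphi$ satisfying

$$\beta\|x-y\|^2\le\varphi(x,y)\le(\gamma-\beta)\|x-y\|^2\qquad(x,y\in K). \tag{2}$$

Put $c:=\alpha(\gamma-\beta)$. Since $\min_i(-f_i)=-f$, the function introduced in [16] is

$$\vartheta_\alpha(x)=\sup_{y\in K}\{-f(x,y)-\alpha\varphi(x,y)\},\qquad x\in K. \tag{3}$$

The choice $y=x$ shows that $\vartheta_\alpha\ge0$. By (1) and $\varphi\ge0$, it vanishes on $S$. Without (C), the value $+\infty$ is allowed.

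We begin with the gap property in the absence of monotonicity, which is [16, Theorem 3.1]. The proof is the standard segment argument, applied to $f$.

**Theorem 3.1** *Under (C), $\vartheta_\alpha$ is a gap function for (GMVE).*

*Proof* Let $x\in K$. The function $f(x,\cdot)$ is finite and convex on $\mathbb R^n$ and vanishes at $x$. It has a subgradient at $x$, so (2) shows that the supremum (3) is finite. Testing (3) at $x+t(y-x)$ gives

$$\vartheta_\alpha(x)\ge-t\,f(x,y)-c\,t^2\|x-y\|^2\qquad(y\in K,\ 0\le t\le1). \tag{4}$$

If $x\notin S$, then $f(x,y)<0$ for some $y\in K$, and the right side is positive for small $t>0$. □

**Corollary 3.1** *Formula (3) defines a gap function for (VVI), and for (GVVI) when every $g_i$ is convex.*

The next theorem contains the main result of [16].

**Theorem 3.2** *Assume (M), $\bigcap_{i=1}^mS^i\ne\emptyset$ and $\kappa>\alpha(\gamma-\beta)$. Then*

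$$d(x,S)\le\frac{\sqrt{\vartheta_\alpha(x)}}{\sqrt{\kappa-\alpha(\gamma-\beta)}}\qquad\text{for all }x\in K. \tag{5}$$

*Moreover, $S$ consists of one point, which is the only zero of $\vartheta_\alpha$.*

*Proof* Let $z\in\bigcap_iS^i\subseteq S$ and $x\in K$. For every $i$, the inequality $f_i(z,x)\ge0$ and (M) give

$$f_i(x,z)\le f_i(x,z)+f_i(z,x)=F_i(x,z)+F_i(z,x)-\langle A_i(x)-A_i(z),x-z\rangle\le-\kappa\|x-z\|^2. \tag{6}$$

Taking $y=z$ in (3) therefore yields $\vartheta_\alpha(x)\ge(\kappa-c)\|x-z\|^2$, which proves (5). Since $\vartheta_\alpha$ vanishes on $S$, the same inequality gives the last assertion. □

For a given $x$, this proof of (5) uses only two facts about $z$:

$$z\in S\qquad\text{and}\qquad f_i(z,x)\ge0\quad(i=1,\dots,m). \tag{7}$$

In vector optimization, where $f_i(z,x)=g_i(x)-g_i(z)$, this says that $x$ is dominated by a weakly efficient point. Such domination properties were studied together with merit functions by Liu, Ng and Yang [13].

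To find $z$ when there is no common solution, we use the following case of **Ky Fan's inequality** [17]. *If $C\subseteq\mathbb R^n$ is nonempty, compact and convex, and $h:C\times C\to\mathbb R$ is continuous and convex in its second variable, then some $z\in C$ satisfies $h(z,z)\le h(z,y)$ for all $y\in C$.*

**Theorem 3.3** *Assume (C) and (M). Assume also either that $\bigcap_iS^i\ne\emptyset$, or that every $A_i$ is continuous on $K$ and every $F_i$ is continuous on $K\times K$. Then $S\neq\emptyset$ and, for every $\alpha>0$ and $x\in K$,*

$$d(x,S)\le\sqrt{\frac{\vartheta_\alpha(x)}{\sigma}},\qquad 
\sigma:=\max_{0\le t\le1}(\kappa t-ct^2)=
\begin{cases}\kappa-c,&2c\le\kappa,\\ \kappa^2/(4c),&2c>\kappa.\end{cases} \tag{8}$$

*Proof* Fix $x\in K$. It suffices to find $z$ satisfying (7). Indeed, (6) then gives $f(x,z)\le-\kappa\|x-z\|^2$, and (4) with $y=z$ gives $\vartheta_\alpha(x)\ge\sigma\|x-z\|^2$.

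A common solution satisfies (7), so consider the continuous case. Let $\xi$ be a subgradient of $f(x,\cdot)$ at $x$, choose $R>\|\xi\|/\kappa$, and set

$$C:=\{y\in K:\|y-x\|\le R\},\qquad h(u,y):=\max_i\{f_i(u,y)-f_i(u,x)\}.$$

The $g_i$ are finite and convex on $\mathbb R^n$, hence continuous. So Ky Fan's inequality applies and provides $z\in C$ with

$$\max_i\{-f_i(z,x)\}=h(z,z)\le h(z,y)\qquad(y\in C).$$

Taking $y=x$, where $h(z,x)=0$, shows that $f_i(z,x)\ge0$ for all $i$. Since $h(z,y)\le f(z,y)+h(z,z)$, we also get $f(z,y)\ge0$ for all $y\in C$.

It remains to pass from $C$ to $K$. By (6),

$$\kappa\|x-z\|^2\le-f(x,z)\le\|\xi\|\,\|x-z\|,$$

so $\|x-z\|<R$. For any $y\in K$, the point $z+t(y-z)$ therefore lies in $C$ for small $t>0$. Hence $0\le f(z,z+t(y-z))\le t\,f(z,y)$, and $z\in S$. □

The following example has no common solution and infinitely many solutions, and it attains the constant in (8).

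**Example 3.1** Let $n=m=2$, $K=[0,\infty)\times\mathbb R$, $e=(0,1)$ and $\kappa>0$. Take

$$F_i=0,\quad g_i=0,\quad A_1(x)=\kappa x,\quad A_2(x)=\kappa(x-e),\quad \varphi(x,y)=\|x-y\|^2,$$

with $\beta=1$ and $\gamma=2$, so that $c=\alpha$. Then $S^1=\{0\}$ and $S^2=\{e\}$.

The set $S$ is the segment $[0,e]$. Indeed, at $x=\lambda e$ with $0\le\lambda\le1$ we have $(1-\lambda)A_1(x)+\lambda A_2(x)=0$, so $f(x,\cdot)\ge0$. For any other $x\in K$, its projection $p$ onto the segment satisfies $f(x,p)\le-\kappa\|x-p\|^2<0$.

Now let $x=(s,0)$ with $s>0$. Every $y\in K$ has first coordinate $(1-t)s$ for some $t\le1$, and

$$-f(x,y)-\alpha\varphi(x,y)\le-f_1(x,y)-ct^2s^2=(\kappa t-ct^2)s^2\le\sigma s^2 .$$

Thus $\vartheta_\alpha(x)\le\sigma\,d(x,S)^2$, and equality holds in (8) for every $\kappa,\alpha>0$.

Setting $F_i=0$ in Theorems 3.2 and 3.3 gives the following statement, which includes [16, Corollaries 3.3 and 3.4].

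**Corollary 3.2** *Consider (GVVI) or (VVI), with every $A_i$ strongly monotone on $K$ with modulus at least $\kappa>0$. If the component problems have a common solution and $\kappa>c$, then (5) holds. If the $g_i$ are convex and the $A_i$ are continuous on $K$, then (8) holds for every $\alpha>0$.*

**Remark 3.1** (i) Unlike the proof in [16], the proof of Theorem 3.2 selects no minimizing index and carries no terms $g_i$ through intermediate estimates. Its final sentence replaces the uniqueness argument (15)–(22) of [16]. Under the hypotheses of the error bound, it also replaces the limiting argument that identifies the zeros of $\vartheta_\alpha$. Convexity of $K$, $F_i$ and $g_i$ plays no part in it.

(ii) It matters that we keep only the "if" half of (A2). For $n\ge2$, conditions (A1) and (A2) make $F_i(x,\cdot)$ continuous and nonzero on the connected set $\mathbb R^n\setminus\{x\}$. It has constant sign there, and convexity forces that sign to be positive. This contradicts $F_i(x,y)+F_i(y,x)\le0$ unless $K$ is a single point. Our hypotheses avoid this degeneracy and allow $F_i=0$.

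(iii) Optimizing along a segment, as in (4) and (8), is a familiar scalar technique; compare [5, 6]. Special cases of Theorem 3.3 may overlap with the bounds in [8–12, 14, 15], and we claim no priority for those cases. Its purpose here is to answer the question of [16] for the function $\vartheta_\alpha$ itself.
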